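# Computational Limits on Comparing Supervised Learning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mémoli, Vose and Williamson bound the *Risk distance* between two supervised learning problems from below by the distance between their loss profile sets. We show that, in the worst case, no efficient algorithm can improve on this bound. Assuming the Exponential Time Hypothesis (ETH), it takes time $n^{(\log n)^{1-o(1)}}$ to decide whether the Risk distance is near the loss profile bound or near the trivial upper bound given by the independent coupling. A sharp threshold follows. For losses in $[0,1]$ and constants $0<\alpha<\beta\le1$, distance at most $\alpha$ can be told from distance greater than $\beta$ in polynomial time if and only if $\beta\ge(1+\alpha^2)/2$. We also show that, under ETH, the optimal running time for additive error $\varepsilon$ is $n^{\Theta(\varepsilon^{-2}\log n)}$. Finally, the distance is NP-hard to approximate within a polynomial factor, although deciding whether it vanishes is equivalent to graph isomorphism.

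**Keywords:** supervised learning, Risk distance, stable descriptors, hardness of approximation, non-malleable extractors

## 1. Introduction

A distance that is difficult to evaluate is usually studied through its lower bounds. Mémoli, Vose and Williamson (2025), henceforth MVW, take this route with the Risk distance $d_{\mathrm R}$ between supervised learning problems. They prove that the constrained Bayes risk and the more informative loss profile set are stable under $d_{\mathrm R}$, so each gives an easily computed lower bound. They also show that deciding whether $d_{\mathrm R}=0$ is at least as hard as graph isomorphism, and they expect exact computation to be NP-hard.

We ask how far these results can be pushed.

- **Question 1:** Can some other tractable descriptor certify more of the Risk distance than the loss profile set does?
- **Question 2:** How much time is needed to compute the Risk distance to a given accuracy?

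### 1.1 Overview of our approach.

A finite problem is a table of losses, with a row for each predictor and a column for each observation. Aligning two tables means choosing a partner for each row and a partner for each column. We regard these two choices as the strategies of two players who cannot communicate.

| Comparing problems | Two-player games |
|---|---|
| Predictor | Question to the first player |
| Observation | Question to the second player |
| Correspondence and coupling | Strategies |
| Difference of losses | Outcome of the referee's test |

The difficulty is that an alignment may pair rows, or columns, that carry different questions. Marking the questions by large loss values would prevent this, but would use up most of the range of the loss. We instead mask the tables with a *non-malleable extractor*. Any change of question then makes the two losses nearly independent, while the loss profiles remain exactly as prescribed.

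### 1.2 Previous approaches.

- **The Risk distance.** The only hardness result we know is the reduction from graph isomorphism of MVW (Section 3.5). It does not concern approximation. Since graph isomorphism is solvable in quasi-polynomial time (Babai, 2016), it is also not expected to give NP-hardness.
- **Graph distances.** Arora, Frieze and Kaplan (2002) approximate normalized graph edit distance within $\varepsilon$ in time $n^{O(\varepsilon^{-2}\log n)}$, and Dahan et al. (2026) replace $\log n$ by the VC dimension. Our algorithm uses the same sampling idea. Breitung, Gervens and Grohe (2026) prove constant-factor NP-hardness for transport distances between graphs. O'Donnell et al. (2014) prove hardness of robust isomorphism for sparse graphs, assuming that random 3XOR is hard.
- **Games with independent questions.** Aaronson, Impagliazzo and Moshkovitz (2014) prove an $n^{\tilde\Omega(\varepsilon^{-1}\log n)}$ lower bound under ETH. We borrow their idea of giving each player about $\sqrt m$ of the $m$ constraints. Golowich (2026) obtains the conditional lower bound $n^{(\varepsilon^{-2}\log n)^{1-c}}$ for such games.

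### 1.3 Our contributions.

Section 3 answers Question 1. The loss profile sets of two problems confine their distance to an interval. Theorem 5 shows that the two ends of this interval are computationally indistinguishable, for any prescribed dyadic profile sets. Theorem 7 deduces the threshold $(1+\alpha^2)/2$, with hardness already for binary classification under the 0-1 loss. In particular, distance near $0$ cannot be told efficiently from distance near $1/2$. The same holds for every $L^p$-Risk distance.

Sections 4 and 5 answer Question 2. Theorem 12 determines the exponent of the running time up to an absolute constant, in both $n$ and $\varepsilon$. Its lower bound needs no PCP theorem, because the supremum over predictors enforces every constraint separately. Theorem 15 confirms the expected NP-hardness in a strong form, and shows that the graph isomorphism bound of MVW is optimal for the zero test.

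All of our reductions are deterministic.

### 1.4 Other previous work.

Comparing a linear system with its homogeneous version goes back to Cai, Fürer and Immerman (1992). O'Donnell et al. (2014) use the asymmetry of random graphs to exclude unintended alignments. We give that role to two-source non-malleable extractors, which were defined by Cheraghchi and Guruswami (2014) and first constructed by Chattopadhyay, Goyal and Li (2016). Storing $\varepsilon^{-2}$ bits in one bit, each with bias $\varepsilon$, is the idea behind random access codes (Ambainis et al., 2002).

## 2. Background

Logarithms are to base 2. Finite sets carry the uniform measure unless we say otherwise, and $d_{\mathrm{TV}}$ denotes total variation distance.

### 2.1 Finite Problems and the Risk Distance

A finite problem $P=(X,Y,\eta,\ell,H)$ has a *loss table* $A(h,z):=\ell(h(x),y)$, where $h\in H$ and $z=(x,y)$ ranges over $Z:=\operatorname{supp}\eta$. For a coupling $\gamma$ of $\eta$ and $\eta'$, put
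$$\operatorname{cost}_\gamma(h,h'):=\mathbb E_{(z,z')\sim\gamma}\,|A(h,z)-A'(h',z')|.$$
The *Risk distance* is
$$d_{\mathrm R}(P,P'):=\min_{\gamma,R}\ \max_{(h,h')\in R}\operatorname{cost}_\gamma(h,h').$$
Here $R$ ranges over *correspondences*, that is, subsets of $H\times H'$ that project onto both factors. The minimum is attained, since there are finitely many correspondences and the couplings form a compact polytope.

Every nonnegative table comes from a problem. Take $X=Z$, give every observation the response $0$, use the rows as predictors, and set $\ell(y,y')=|y-y'|$. A table of zeros and ones gives a binary classification problem with the 0-1 loss. Repeated rows do not affect $d_{\mathrm R}$. We therefore work directly with tables.

Inputs have rational weights and rational losses in $[0,1]$. Their *size* $n$ is the largest number of rows or columns. Running times suppress a factor polynomial in the bit length of the input.

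### 2.2 Loss Profiles

The *loss profile* of $h$ is the law of $A(h,z)$ for $z\sim\eta$, and its mean is the *risk* of $h$. The *loss profile set* $L(P)$ consists of the profiles of all predictors.

For laws $\mu,\nu$ on $[0,1]$, let $W(\mu,\nu)$ be their 1-Wasserstein distance, and let $I(\mu,\nu):=\iint|x-y|\,\mu(dx)\nu(dy)$. For finite sets $\Lambda,\Lambda'$ of laws, define
$$\underline d(\Lambda,\Lambda'):=\min_R\max_{(\mu,\nu)\in R}W(\mu,\nu),\qquad \overline d(\Lambda,\Lambda'):=\min_R\max_{(\mu,\nu)\in R}I(\mu,\nu),$$
where $R$ ranges over correspondences between $\Lambda$ and $\Lambda'$.

**Proposition 1.** *All finite problems satisfy*
$$\underline d(L(P),L(P'))\le d_{\mathrm R}(P,P')\le\overline d(L(P),L(P')).$$

The first inequality is the stability theorem of MVW (Section 4.1). The second follows by choosing $\gamma=\eta\otimes\eta'$.

### 2.3 Tools from Complexity Theory

We use ETH in the following equivalent form (Impagliazzo, Paturi and Zane, 2001): for some $c_0>0$, no deterministic algorithm decides 3SAT with $m$ clauses in time $O(2^{c_0m})$.

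A *3LIN system* is a list of equations $x_i+x_j+x_l=c$ over $\mathbb F_2$. Call it *$\kappa$-close* if some assignment violates at most a $\kappa$ fraction of the equations. Call it *far* if every assignment violates at least a third of them.

**Proposition 2** (Bafna, Minzer and Vyas, 2024, Theorem 1.2 and Corollary 1.4, using Håstad, 2001). *Assume ETH. For every $\kappa\in(0,1/3)$ there is a $C$ such that no algorithm distinguishes $\kappa$-close from far systems of $m$ equations in time $2^{m/(\log m)^C}$.*

**Proposition 3** (Raz, 1998). *There is a $c_1>0$ with the following property. If a two-player one-round game has at most four answers per player and value at most $8/9$, then its $t$-fold parallel repetition has value at most $2^{-c_1t}$.*

**Proposition 4** (Li, 2017). *There are $\zeta,c_2>0$ and, for all large $r$, a polynomial-time computable map*
$$\operatorname{nm}:\{0,1\}^r\times\{0,1\}^r\to\{0,1\}^{\lfloor c_2r\rfloor}$$
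*with the following property. Let $p,q$ be independent random strings, neither taking any value with probability above $2^{-(1-\zeta)r}$. Let $f_1,f_2$ be maps of $\{0,1\}^r$ to itself, at least one of which has no fixed point. Then*
$$d_{\mathrm{TV}}\Big(\big(\operatorname{nm}(p,q),\operatorname{nm}(f_1p,f_2q)\big),\ \big(\mathsf U,\operatorname{nm}(f_1p,f_2q)\big)\Big)\le\varepsilon_r:=2^{-c_2r/\log r},$$
*where $\mathsf U$ is an independent uniform string.*

In particular, $\operatorname{nm}(p,q)$ is within $\varepsilon_r$ of uniform. Both properties survive truncation of the output.

We also use the standard polynomial-size families of pairwise independent hash functions and of 4-wise independent signs (Alon, Babai and Itai, 1986).

## 3. Optimality of the Loss Profile

### 3.1 The Main Theorem

Call a law on $[0,1]$ *dyadic* if it is supported on finitely many rational points and its masses are dyadic rationals.

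**Theorem 5 (Optimality of the Loss Profile).** *Assume ETH. Fix nonempty finite sets $\Lambda,\Lambda'$ of dyadic laws, and fix $\delta>0$ with $\underline d(\Lambda,\Lambda')+\delta<\overline d(\Lambda,\Lambda')-\delta$. There is a $C$ such that no algorithm running in time $n^{\log n/(\log\log n)^C}$ distinguishes*
$$d_{\mathrm R}(P,P')\le\underline d(\Lambda,\Lambda')+\delta\qquad\text{from}\qquad d_{\mathrm R}(P,P')\ge\overline d(\Lambda,\Lambda')-\delta$$
*on problems with $L(P)=\Lambda$ and $L(P')=\Lambda'$.*

We prove the theorem in Section 3.3, after giving two consequences.

**Corollary 6.** *In the setting of Theorem 5, let $b$ be any polynomial-time computable function of two finite problems with $b\le d_{\mathrm R}$. Then there are problems with profile sets $\Lambda$ and $\Lambda'$ such that*
$$d_{\mathrm R}(P,P')\ge\overline d(\Lambda,\Lambda')-\delta\qquad\text{and}\qquad b(P,P')\le\underline d(\Lambda,\Lambda')+\delta.$$

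**Proof.** Otherwise, testing whether $b\le\underline d(\Lambda,\Lambda')+\delta$ would distinguish the two cases of Theorem 5. ∎

A descriptor $s$ is *stable* in the sense of MVW if $d_{\mathcal S}(s(P),s(P'))\le K\,d_{\mathrm R}(P,P')$ for some constant $K$. Suppose that the left side is computable in polynomial time, and take $\Lambda=\Lambda'=\{\operatorname{Bernoulli}(1/2)\}$. The corollary gives binary classification problems at distance at least $1/2-\delta$ whose descriptors are within $K\delta$ of each other.

### 3.2 A Sharp Threshold

Let $\operatorname{Gap}(\alpha,\beta)$ be the task of distinguishing $d_{\mathrm R}\le\alpha$ from $d_{\mathrm R}>\beta$.

**Theorem 7 (Threshold Theorem).** *Fix rationals $0<\alpha<\beta\le1$.*

1. *If $\beta\ge(1+\alpha^2)/2$, then $\operatorname{Gap}(\alpha,\beta)$ is solvable in polynomial time.*
2. *If $\beta<(1+\alpha^2)/2$, then it is solvable in time $n^{O(\log n)}$. Under ETH, there is a $C$ such that it is not solvable in time $n^{\log n/(\log\log n)^C}$, even for binary classification with the 0-1 loss.*

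**Proof.** Let $\rho$ be the Hausdorff distance between the two sets of risks. The cost of a pair of predictors is at least the difference of their risks, so $\rho\le d_{\mathrm R}$.

On $[0,1]$ we have $|x-y|\le x+y-2xy$. Under the independent coupling, predictors with risks $a$ and $b$ therefore have cost at most
$$a+b-2ab=\tfrac12\big(1+(a-b)^2-(a+b-1)^2\big).$$
Hence $d_{\mathrm R}\le(1+\rho^2)/2$, and testing whether $\rho\le\alpha$ proves part 1.

The algorithm in part 2 is given by Theorem 12 below. For the lower bound, choose a dyadic rational $\alpha_0\in(0,\alpha)$ with $(1+\alpha_0^2)/2>\beta$. The Bernoulli laws $\mu,\nu$ with means $(1\pm\alpha_0)/2$ satisfy $W(\mu,\nu)=\alpha_0$ and $I(\mu,\nu)=(1+\alpha_0^2)/2$. Apply Theorem 5 to $\{\mu\}$ and $\{\nu\}$ with $\delta$ small. ∎

### 3.3 From Linear Systems to Problems

Fix $s\ge1$ and write $G:=\mathbb F_2^s$.

**Definition 8.** An *affine game* consists of a question set $Q$, a seed set $\Omega$, an answer space $V=\mathbb F_2^k$, and affine maps
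$$D_{u,v,\omega}:V\times V\to G\qquad(u,v\in Q,\ \omega\in\Omega).$$
Each of $Q$ and $\Omega$ is the set of all bit strings of some length. We write $\operatorname{bias}(u,v,a,b)$ for the total variation distance from uniform of $D_{u,v,\omega}(a,b)$ when $\omega$ is uniform.

**Lemma 9.** *Fix $s$ and $\theta\in(0,1)$. There are $\kappa>0$ and a polynomial-time algorithm that turns a 3LIN system of $m$ equations, with $m$ large, into a list of affine games with $|Q|,|\Omega|\le m^{O(1)}$ and $k=O(\sqrt m)$, such that the following hold.*

1. *If the system is $\kappa$-close, then some game in the list has strategies $x,y:Q\to V$ with $\mathbb P_{v,\omega}[D_{u,v,\omega}(x_u,y_v)\ne0]\le\theta$ for every $u\in Q$.*
2. *If the system is far, then $\mathbb E_{u,v}\operatorname{bias}(u,v,x_u,y_v)\le\theta$ for every game in the list and all $x,y:Q\to V$.*

Part 1 must hold for every $u$, because the Risk distance takes a maximum over predictors. The next step converts each game into two $G$-valued arrays.

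**Proposition 10.** *Fix $s$ and $\delta\in(0,1)$. There are $\kappa>0$ and an algorithm, running in time $2^{O(\sqrt m)}$, that turns a 3LIN system of $m$ equations, with $m$ large, into a list of $m^{O(1)}$ pairs of arrays $U,U':H\times Z\to G$. Every row of every array takes all values in $G$ equally often, and the following hold.*

1. *If the system is $\kappa$-close, then some pair admits permutations $\pi$ of $H$ and $\tau$ of $Z$ such that $\mathbb P_z[U(h,z)\ne U'(\pi h,\tau z)]\le\delta$ for every $h$.*
2. *Suppose that the system is far. Take any pair in the list and any coupling $\gamma$ of the uniform measure on $Z$ with itself. Let $\operatorname{dev}(h,h')$ be the total variation distance between the law of $(U(h,z),U'(h',z'))$ under $\gamma$ and the uniform law on $G^2$. Then*
$$\mathbb E_h\max_{h'}\operatorname{dev}(h,h')\le\delta\qquad\text{and}\qquad\mathbb E_{h'}\max_h\operatorname{dev}(h,h')\le\delta.$$

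Both proofs are in Appendix A.1.

**Proof of Theorem 5.** Choose $s$ so that all masses occurring in $\Lambda\cup\Lambda'$ are multiples of $2^{-s}$, and order $G$ arbitrarily. For each law $\mu\in\Lambda\cup\Lambda'$, let $F_\mu:G\to[0,1]$ be the nondecreasing function with law $\mu$. The monotone coupling is optimal on the line, so $\mathbb E|F_\mu-F_\nu|=W(\mu,\nu)$.

Given a pair $U,U'$ from Proposition 10, define $P$ and $P'$ by the tables
$$A((h,\mu),z):=F_\mu(U(h,z)),\qquad A'((h,\nu),z):=F_\nu(U'(h,z)),$$
where $\mu\in\Lambda$ and $\nu\in\Lambda'$. Their profile sets are exactly $\Lambda$ and $\Lambda'$.

Suppose that the system is $\kappa$-close, and take the pair given by part 1. Couple $z$ with $\tau z$. Match $(h,\mu)$ with $(\pi h,\nu)$ whenever $(\mu,\nu)$ lies in a fixed optimal correspondence for $\underline d$. Each such pair has cost at most $W(\mu,\nu)+\delta$. Thus $d_{\mathrm R}\le\underline d+\delta$.

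Suppose that the system is far. We have
$$\overline d=\max\Big\{\max_\mu\min_\nu I(\mu,\nu),\ \max_\nu\min_\mu I(\mu,\nu)\Big\}.$$
Since part 2 is symmetric, we may assume that some $\mu\in\Lambda$ has $I(\mu,\nu)\ge\overline d$ for all $\nu\in\Lambda'$. Given $\gamma$, choose $h$ with $\max_{h'}\operatorname{dev}(h,h')\le\delta$. The row $(h,\mu)$ has cost at least $I(\mu,\nu)-\delta$ against every row $(h',\nu)$. Thus $d_{\mathrm R}\ge\overline d-\delta$ for every pair in the list.

Now run a hypothetical distinguisher on every pair, stopping it at its time bound, and answer "close" if any run reports the smaller distance. Since $n\le2^{O(\sqrt m)}$, this separates close from far systems in time $2^{O(m/(\log m)^C)}$. For large $C$, this contradicts Proposition 2. ∎

### 3.4 The $L^p$-Risk Distance

For problems with weights on their predictors, MVW (Section 6) define $d_{\mathrm R,p}$ by replacing the correspondence with a coupling of the weights, and the maximum cost with the $L^p$ norm of the cost. For finite problems, $d_{\mathrm R,1}$ is the co-optimal transport cost of the two tables (Redko et al., 2020).

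**Corollary 11.** *When $\Lambda=\{\mu\}$ and $\Lambda'=\{\nu\}$, Theorem 5 also holds for $d_{\mathrm R,p}$, for every $p\in[1,\infty]$.*

**Proof.** Weight the rows uniformly. In the close case, $\pi$ and $\tau$ give $d_{\mathrm R,\infty}\le W(\mu,\nu)+\delta$. In the far case,
$$d_{\mathrm R,1}\ge\min_\gamma\mathbb E_h\min_{h'}\operatorname{cost}_\gamma(h,h')\ge I(\mu,\nu)-\delta.$$
Finally, $d_{\mathrm R,p}$ is nondecreasing in $p$. ∎

## 4. The Cost of Accuracy

**Theorem 12 (Optimal Running Time).**

1. *The Risk distance can be computed within additive error $\varepsilon\in(0,1)$ in time $n^{O(\varepsilon^{-2}\log n)}$.*
2. *Under ETH, there are $c,\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, no algorithm achieves additive error $\varepsilon$ in time $O(n^{c\,\varepsilon^{-2}\log n})$.*

### 4.1 An Approximation Scheme

**Proof of Theorem 12, part 1.** Put $k:=\lceil2\varepsilon^{-2}\ln(4n^2)\rceil$, and enumerate all sequences of $k$ elements of $Z\times Z'$. Each sequence defines empirical costs $\widehat c(h,h')$. Form a correspondence $R$ by matching every predictor, on either side, with a partner of least empirical cost. Compute $\min_\gamma\max_R\operatorname{cost}_\gamma$ by linear programming. Output the least value found, which is at least $d_{\mathrm R}$.

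Let $\gamma^*$ be an optimal coupling. By Hoeffding's inequality and a union bound, a sequence sampled from $\gamma^*$ has positive probability of satisfying $|\widehat c-\operatorname{cost}_{\gamma^*}|\le\varepsilon/2$ for all pairs of predictors. For such a sequence, every pair in $R$ has $\operatorname{cost}_{\gamma^*}\le d_{\mathrm R}+\varepsilon$. ∎

### 4.2 Labeled Predictors

For the remaining lower bounds, a constant loss of scale is harmless. This allows a simpler way to control the correspondence.

Suppose that the rows of two tables carry labels in $\{0,\dots,K-1\}$, and that every label occurs in both tables. Define $d_{\mathrm{lab}}$ like $d_{\mathrm R}$, but allow only correspondences that preserve labels.

**Lemma 13 (Removing Labels).** *From two labeled tables with entries in $[0,1]$, one can construct in polynomial time two unlabeled tables with entries in $[0,1]$ whose Risk distance is exactly $d_{\mathrm{lab}}/21$.*

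**Proof.** Take distinct linear functionals $g_0=0,g_1,\dots,g_K$ on $\mathbb F_2^d$, where $2^d=O(K)$, and view them as $\{0,1\}$-valued. Let $\Theta$ be the disjoint union of two copies of $\mathbb F_2^d$. Let $t_i:\Theta\to\{0,1\}$ equal $g_{\lfloor i/2\rfloor}$ on the first copy and $g_{\lceil i/2\rceil}$ on the second. Then
$$\mathbb E|t_i-t_j|=\begin{cases}0&i=j,\\ 1/4&|i-j|=1,\\ 1/2&|i-j|\ge2.\end{cases}$$
Moreover, $t_0=0$, and every other $t_i$ has mean at least $1/4$.

In both tables, replace a row $A(h,\cdot)$ of label $i$ by the row
$$(z,\vartheta)\mapsto20\,t_i(\vartheta)+A(h,z),$$
where $\vartheta\in\Theta$ is uniform and independent of $z$. Coupling $\Theta$ diagonally shows that the new distance is at most $d_{\mathrm{lab}}\le1$.

Conversely, take an optimal coupling and correspondence for the new tables. If rows with labels $i$ and $j$ are matched, then $20\,\mathbb E|t_i(\vartheta)-t_j(\vartheta')|\le2$. By the triangle inequality, the induced correspondence between labels changes the displayed distances by at most $1/5$. It therefore preserves them, and so is the graph of an automorphism of the path $0,1,\dots,K-1$. It changes the means of the $t_i$ by at most $1/10$, so it fixes $0$ and is the identity.

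Thus the correspondence preserves labels. For $x,x'\in[0,1]$ and $t,t'\in\{0,1\}$, we have $|20(t-t')+x-x'|\ge|x-x'|$. Projecting the coupling to $Z\times Z'$ now shows that the new distance is at least $d_{\mathrm{lab}}$. Divide all entries by 21. ∎

### 4.3 A Matching Lower Bound

**Proposition 14.** *Let $k\ge1$ be an integer and $L\ge1$ a perfect square. From a 3SAT formula with at most $k^2L$ clauses, one can construct in time $(2^kL)^{O(1)}$ two problems and a rational $t$ with the following properties. If the formula is satisfiable, then $d_{\mathrm R}\le t$. Otherwise, $d_{\mathrm R}\ge t+1/(3024\sqrt L)$.*

The proof is in Appendix A.2.

**Proof of Theorem 12, part 2.** Let $L$ be the largest perfect square with $1/(3024\sqrt L)>2\varepsilon$. For $\varepsilon<\varepsilon_0$, we have $L\varepsilon^2\ge c_3$, where $c_3>0$ is absolute.

Given a formula with $m$ clauses, apply Proposition 14 with $k=\lceil\sqrt{m/L}\rceil$. For large $m$, the resulting size satisfies $\log n\le C_1\sqrt{m/L}$, where $C_1$ is absolute. An approximation within $\varepsilon$ decides satisfiability. The hypothetical algorithm would do so in time
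$$2^{O(\sqrt m)}\cdot2^{c\varepsilon^{-2}(\log n)^2}\le2^{cC_1^2m/c_3+O(\sqrt m)}.$$
This contradicts ETH when $c<c_0c_3/C_1^2$. ∎

## 5. Problems at Small Distance

Additive approximation says little about problems that are nearly isomorphic. For these, the zero test and multiplicative approximation behave very differently.

**Theorem 15.**

1. *Deciding whether $d_{\mathrm R}(P,P')=0$ is polynomial-time equivalent to graph isomorphism.*
2. *Given a nonempty affine subspace of $\mathbb F_2^N$ with least Hamming weight $w^*$, one can construct in polynomial time two problems and a rational $\lambda>0$ such that $\frac34\lambda w^*\le d_{\mathrm R}(P,P')\le\lambda w^*$.*

The proof is in Appendix A.3.

Computing $w^*$ is the nearest codeword problem, which is NP-hard to approximate within every constant factor (Arora et al., 1997). The same therefore holds for $d_{\mathrm R}$, which confirms the expectation of MVW (Section 3.4). A recent report proves NP-hardness of the nearest codeword problem within the factor $N^{1/200}$ (OpenAI, 2026, Chapter 7, Corollary 15; see also Gao, 2026). With that result, part 2 shows that $d_{\mathrm R}$ is NP-hard to approximate within a factor $n^c$ for some absolute $c>0$.

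## 6. Discussion

Finer descriptors can certainly outperform the loss profile set on particular problems. Theorem 5 shows that, under ETH, no tractable descriptor improves its worst-case guarantee, even once the two profile sets are known. Better guarantees must therefore rely on further structure in the problems. We leave three questions open.

- *The factor $(\log\log n)^C$.* In Theorems 5 and 7, this loss comes only from Proposition 2. Can it be removed, as it is in Theorem 12?
- *The endpoint $\alpha=0$.* The task $\operatorname{Gap}(0,\beta)$ reduces to graph isomorphism. Is it solvable in polynomial time for fixed $\beta\in(0,1/2)$? Dahan et al. (2026) record the analogous question for graphs.
- *Binary losses.* The lower bounds of Sections 4 and 5 use more than two loss values. Do they hold with the same parameters for the 0-1 loss?

## Appendix A. Relegated Proofs

### A.1 Proofs from Section 3

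**Proof of Lemma 9.** We may assume that $\theta$ is rational. Choose $t$ with $2^{-c_1t}\le\theta/2$, and put $\kappa:=\theta/(4t)$.

*Step 1: the base game.* An *occurrence* is an equation together with one of its three positions. The referee picks a uniform equation $e$, the variable at a uniform position of $e$, and a uniform occurrence $o$ of that variable. Let $\nu$ be the law of $(e,o)$. Its marginals are uniform on the $m$ equations and on the $3m$ occurrences.

The first player receives $e$ and returns a solution of it, encoded through a fixed affine surjection from $\mathbb F_2^2$ onto the solution set. The second player receives $o$ and returns a bit. They win if they give the same value to the variable of $o$.

Suppose that the system is far. Define a random assignment by reading the second player's bit at a uniform occurrence of each variable. It violates at least a third of the equations. On each of these, it disagrees with the first player in at least one position. The value of the game is therefore at most $8/9$.

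*Step 2: grouping the questions.* Let $g$ be a power of two with $\kappa\sqrt m/200<g\le\kappa\sqrt m/100$. Hash the equations by $\varphi$ and the occurrences by $\psi$ into $[g]$, where $\varphi$ and $\psi$ are chosen independently from pairwise independent families. Let $\bar\nu$ be the image of $\nu$ on $[g]^2$. Consider three conditions.

- (a) Every fiber of $\varphi$ and of $\psi$ has at most $6m/g$ elements.
- (b) $\sum_{S,T\in[g]}|\bar\nu(S,T)-g^{-2}|\le\kappa$.
- (c) In the $\kappa$-close case, every fiber of $\varphi$ contains at most $2\kappa m/g$ equations violated by a fixed optimal assignment.

By Chebyshev's inequality and a union bound, (a) fails with probability at most $g^2/m$, and (c) fails with probability at most $g^2/(\kappa m)$.

For (b), fix $S$ and $T$. The events $\{\varphi(e)=S,\ \psi(o)=T\}$ have probability $g^{-2}$. Two of them are independent unless they share $e$ or $o$. Hence
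$$\operatorname{Var}\bar\nu(S,T)\le g^{-2}\Big(\frac1m+\frac1{3m}\Big).$$
The sum in (b) thus has expectation at most $g\sqrt{2/m}$, and (b) fails with probability at most $\sqrt2/100$.

It follows that some pair $(\varphi,\psi)$ satisfies all three conditions. The algorithm outputs one game for each pair satisfying (a) and (b), which it can check.

*Step 3: selecting a check.* Given $(S,T)$, select each pair $(e,o)\in\varphi^{-1}(S)\times\psi^{-1}(T)$ with probability
$$\frac{\nu(e,o)}{\max\{\bar\nu(S,T),g^{-2}\}},$$
rounded down to a multiple of $2^{-J}$, where $J:=\lceil\log(3m^2/\kappa)\rceil$. With the remaining probability, select no check. This uses $J$ uniform bits and has three properties.

- For uniform $(S,T)$, each $(e,o)$ is selected with probability at most $\nu(e,o)$.
- For uniform $(S,T)$, no check is selected with probability at most $2\kappa$. Condition (b) and the rounding each contribute at most $\kappa$.
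- For fixed $S$ and uniform $T$, each equation is selected with probability at most $g/m$.

*Step 4: the affine game.* Let $Q:=[g]^t$. On question $u$, the first player gives two bits for every equation in $\varphi^{-1}(u_j)$, separately for each $j\le t$. On question $v$, the second player gives one bit for every occurrence in $\psi^{-1}(v_j)$, again for each $j$. By (a), all answers can be padded to a common length $k=O(\sqrt m)$.

The seed consists of $t$ independent seeds for Step 3, applied to the pairs $(u_j,v_j)$, together with a matrix $M\in\mathbb F_2^{s\times t}$. Let $\Delta_j\in\mathbb F_2$ be the sum of the two values given to the variable checked in coordinate $j$. Put $\Delta_j:=0$ if there is no check. The vector $\Delta$ is an affine function of the answers, and we set $D:=M\Delta$.

In the close case, take a pair $(\varphi,\psi)$ that also satisfies (c). Let both players follow the optimal assignment, with the first player answering arbitrarily on violated equations. Only a violated equation can give $\Delta_j\ne0$. Thus, for every $u$,
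$$\mathbb P_{v,\omega}[D\ne0]\le t\cdot\frac{2\kappa m}{g}\cdot\frac gm\le\theta.$$

In the far case, note that $M\Delta$ is uniform whenever $\Delta\ne0$. The average bias is therefore at most $\mathbb P[\Delta=0]$. The probability that some coordinate has no check is at most $2\kappa t$.

When every coordinate has a check $(e_j,o_j)$, the question $u$ is determined by $(e_1,\dots,e_t)$, and $v$ is determined by $(o_1,\dots,o_t)$. So $x$ and $y$ induce strategies for the $t$-fold repetition of the base game, which win exactly when $\Delta=0$. Each sequence of checks has probability at most its probability under $\nu^{\otimes t}$. Proposition 3 now gives
$$\mathbb P[\Delta=0]\le2\kappa t+2^{-c_1t}\le\theta.\qquad∎$$

**Proof of Proposition 10.** Apply Lemma 9 with $\theta:=\delta/2$. We build one pair of arrays from each game. Write $D^0$ for the linear part of the affine map $D$. All $o(1)$ terms refer to $m\to\infty$.

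*Step 1: the arrays.* Let $r:=\lceil C_2\sqrt m\rceil$, where the constant $C_2$ is large enough that
$$2\,|Q|^2\,|V|^2\,|G|^2\,2^{|G|^2}\le2^{\zeta r/2}.\tag{1}$$
Truncate the extractor of Proposition 4 so that its output is a pair $(\xi,\omega)\in G\times\Omega$. This is possible for large $m$, and then also $\varepsilon_r<1/|\Omega|$.

A row is a pair $h=(p,a)\in\{0,1\}^r\times V$. A column is a triple $z=(q,b,w)\in Z:=\{0,1\}^r\times V\times G$. Let $u,v\in Q$ be the initial $\log|Q|$ bits of $p$ and $q$, and let $(\xi,\omega):=\operatorname{nm}(p,q)$. Define
$$U(h,z):=\xi+w+D^0_{u,v,\omega}(a,b),\qquad U'(h,z):=\xi+w+D_{u,v,\omega}(a,b).$$
The term $w$ makes every row exactly uniform.

Call $p$ *regular* if, for all $v_0\in Q$ and $\omega_0\in\Omega$,
$$\mathbb P_q[\omega=\omega_0\mid v=v_0]\le2/|\Omega|.$$
For fixed $(v_0,\omega_0)$, fewer than $2^{(1-\zeta)r}$ strings $p$ violate this inequality. Otherwise, take $p$ uniform among them and $q$ uniform with prefix $v_0$. Then $\mathbb P[\omega=\omega_0]>2/|\Omega|$, contrary to Proposition 4.

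The irregular strings therefore form a fraction at most $|Q||\Omega|2^{-\zeta r}=o(1)$. Let $H$ consist of the rows with $p$ regular. The whole construction takes time $2^{O(\sqrt m)}$.

*Step 2: the close case.* Take the strategies from Lemma 9, and set
$$\pi(p,a):=(p,a+x_u),\qquad\tau(q,b,w):=(q,b+y_v,w).$$
Then $U(h,z)+U'(\pi h,\tau z)=D_{u,v,\omega}(x_u,y_v)$. For regular $p$, the law of $(v,\omega)$ is at most twice the uniform law. Hence this sum is nonzero with probability at most $2\theta=\delta$.

*Step 3: reducing the far case to maps.* Fix $\gamma$. For each $h\in H$, choose $\sigma h\in H$ maximizing $\operatorname{dev}(h,\cdot)$. Choose also a set $T_h\subseteq G^2$ whose probability exceeds its uniform measure by $\operatorname{dev}(h,\sigma h)$. Define
$$f_h(i,j):=\mathbf 1_{T_h}(i,j)-\frac{|\{i':(i',j)\in T_h\}|}{|G|}.$$
Then $|f_h|\le1$, and each function $f_h(\cdot,j)$ has mean zero and oscillation at most one. Since the rows of $U'$ are uniform,
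$$\mathbb E_\gamma f_h\big(U(h,z),U'(\sigma h,z')\big)=\operatorname{dev}(h,\sigma h).$$

For the deleted rows, put $\sigma h:=h$ and $T_h:=\emptyset$, so that $f_h=0$. Let $h$ be uniform over all rows, including the deleted ones. To prove the first inequality of part 2, it suffices to show that
$$\mathbb E_h\,\mathbb E_\gamma f_h\big(U(h,z),U'(\sigma h,z')\big)\le\theta+o(1).\tag{2}$$
With $\sigma$ and the $f_h$ fixed, the left side is linear in $\gamma$. By Birkhoff's theorem, we may assume that $z'=\tau z$ for a permutation $\tau$.

*Step 4: conditioning.* Write $\sigma h=(p',a')$ and $\tau z=(q',b',w')$, and let $u',v'$ be the prefixes of $p',q'$. Condition on the two records
$$\mathsf R_1:=\big(u,u',a,a',T_h,\mathbf 1[p'=p]\big),\qquad \mathsf R_2:=\big(v,v',b,b',w,w',\mathbf 1[q'=q]\big).$$
The first depends only on $h$, and the second only on $z$. So $p$ and $q$ remain independent.

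By (1), each record has at most $2^{\zeta r/2}$ possible values. Outside an event of probability at most $2\cdot2^{-\zeta r/2}$, both records take values of probability at least $2^{-\zeta r}$. Fix such values. Then neither $p$ nor $q$ takes any value with conditional probability above $2^{-(1-\zeta)r}$. Also, $f_h$ is now a fixed function $f$, the string $p'$ is a function of $p$, and $q'$ is a function of $q$.

Suppose first that the records say $p'\ne p$ or $q'\ne q$. The corresponding map has no fixed point on the conditional support, and it extends to $\{0,1\}^r$ without fixed points. By Proposition 4, up to total variation $\varepsilon_r$ we may treat $(\xi,\omega)$ as uniform and independent of $\operatorname{nm}(p',q')$. Given the records, $U'(\sigma h,\tau z)$ is a function of $\operatorname{nm}(p',q')$, while $U(h,z)$ is $\xi$ plus a function of $\omega$. In the idealized law, $U(h,z)$ is thus uniform and independent of $U'(\sigma h,\tau z)$, and $f$ has mean zero. Its true conditional mean is at most $2\varepsilon_r$.

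Suppose instead that the records say $p'=p$ and $q'=q$. Then
$$U(h,z)+U'(\sigma h,\tau z)=w+w'+D_{u,v,\omega}(a+a',b+b').\tag{3}$$
Up to total variation $\varepsilon_r$, the pair $(\xi,\omega)$ is uniform. In this idealized law, $U'(\sigma h,\tau z)$ is independent of $\omega$. By (3), the law of $U(h,z)$ given $U'(\sigma h,\tau z)$ is then at distance $\operatorname{bias}(u,v,a+a',b+b')$ from uniform. The true conditional mean of $f$ is at most this bias plus $2\varepsilon_r$.

*Step 5: averaging.* The left side of (2) is at most
$$\mathbb E\operatorname{bias}(u,v,a+a',b+b')+o(1).$$
The pairs $(u,a+a')$ and $(v,b+b')$ are independent, and $u$ and $v$ are uniform. They therefore describe randomized strategies for the game, which are mixtures of deterministic strategies. Lemma 9 bounds the expectation by $\theta$, proving (2).

The second inequality of part 2 follows by exchanging $U$ and $U'$. The argument uses only that both arrays have uniform rows, that each entry is $\xi$ plus a function of $\omega$ and the records, and that (3) holds. None of these facts is affected by the exchange. ∎

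### A.2 Proofs from Section 4

**Proof of Proposition 14.** Split the clauses into groups of at most $k$, indexed by $j=(i,l)\in[k]\times[L]$. Write $i(j):=i$. Let $\Sigma_j$ be the set of assignments to the variables of group $j$ that satisfy its clauses, so that $|\Sigma_j|\le8^k$. If some $\Sigma_j$ is empty, the formula is unsatisfiable, and we output two problems at distance one with $t=0$.

An *item* is a pair $(j,a)$ with $a\in\Sigma_j$. Two items *conflict* if they give some variable different values. The formula is satisfiable exactly when one can choose an item from each group with no conflicts.

*Step 1: the tables.* Let $y_{j,a}$ be 4-wise independent uniform signs, one for each item, defined on a uniform space $\mathcal T$ of size $(2^kL)^{O(1)}$. The columns of the two tables are
$$(w,b)\in\{\pm1\}\times\{\pm1\}^k\qquad\text{and}\qquad(w',e,T)\in\{\pm1\}\times\{\pm1\}^k\times\mathcal T.$$
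Put $Y_{j,a}:=e_{i(j)}\,y_{j,a}(T)$ and $\theta:=1/(2\sqrt L)$. There are two kinds of labels.

- *Choice labels.* There is one for each group $j$ and sign $\varsigma$. The first table has the two rows $2b_{i(j)}$ and $0$. The second table has the rows $Y_{j,a}\mathbf 1[w'=\varsigma]$ for $a\in\Sigma_j$.
- *Conflict labels.* There is one for each ordered pair of conflicting items $(j,a),(j',a')$, and each table has one row with this label. In the first table, the row is $(2-\theta)b_{i(j)}$ if $w=1$, and $(2-\theta)b_{i(j')}$ otherwise. In the second table, it is $-Y_{j,a}$ if $w'=1$, and $-Y_{j',a'}$ otherwise.

Finally, add $4w$ to every row of the first table and $4w'$ to every row of the second. We continue to name the rows as above.

For a coupling $\gamma$, define
$$c_\varsigma(j,a):=\mathbb E_\gamma\big[b_{i(j)}Y_{j,a}\,\mathbf 1[w=w'=\varsigma]\big].$$
When $w\ne w'$, any two entries being compared differ by at least $8-3=5$. When $w=w'$, we use the identity $|\lambda b-y|=\lambda-by$, valid for $\lambda\ge1$, $b=\pm1$ and $|y|\le1$. For the rows of a choice label, this gives
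$$\operatorname{cost}_\gamma\big(2b_{i(j)},\,Y_{j,a}\mathbf 1[w'=\varsigma]\big)\ge2-c_\varsigma(j,a).\tag{4}$$
For the two rows of a conflict label, it gives
$$\operatorname{cost}_\gamma\ge2-\theta+c_+(j,a)+c_-(j',a').\tag{5}$$
Both are equalities if $w=w'$ almost surely.

*Step 2: satisfiable formulas.* Choose items $(j,a_j)$ with no conflicts. For a linear combination $S=\sum\lambda_{j,a}y_{j,a}$, 4-wise independence gives $\mathbb ES^2=\|\lambda\|_2^2$ and $\mathbb ES^4\le3\|\lambda\|_2^4$. Hölder's inequality then gives $\mathbb E|S|\ge\|\lambda\|_2/\sqrt3$. Hence, for each $i$,
$$\Big|\theta\sum_{j:\,i(j)=i}\lambda_{j,a_j}\Big|\le\theta\sqrt L\,\|\lambda\|_2\le\mathbb E|S|.$$
By the Hahn–Banach theorem in $L^1(\mathcal T)$, there is a function $x_i:\mathcal T\to[-1,1]$ such that
$$\mathbb E[x_i\,y_{j,a}]=\theta\,\mathbf 1[a=a_j]\qquad\text{whenever }i(j)=i.$$

Draw $(w',e,T)$ uniformly, and then draw signs $\tilde b_i$ with means $x_i(T)$ using fresh randomness. Set $w:=w'$ and $b_i:=e_i\tilde b_i$. Because $e$ is uniform, $(w,b)$ is uniform, so this defines a coupling. It satisfies $c_\varsigma(j,a)=\frac\theta2\mathbf 1[a=a_j]$.

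Within each choice label, match $2b_{i(j)}$ with the row of $a_j$, at cost $2-\theta/2$. Match the row $0$ with all rows of that label in the second table, at cost $1/2$. At most one item of any conflicting pair was chosen, so each conflict label costs at most $2-\theta/2$. Thus $d_{\mathrm{lab}}\le2-\theta/2$.

*Step 3: the converse.* Suppose that $d_{\mathrm{lab}}<2-\theta/3$, and take an optimal coupling and correspondence. By (4), for each $j$ and $\varsigma$ there is an $a_j^\varsigma\in\Sigma_j$ with $c_\varsigma(j,a_j^\varsigma)>\theta/3$. By (5), conflicting items satisfy $c_+(j,a)+c_-(j',a')<2\theta/3$.

Therefore $(j,a_j^+)$ never conflicts with $(j',a_{j'}^-)$. Taking $j'=j$ shows that $a_j^+=a_j^-$. These items have no conflicts, so the formula is satisfiable.

The two cases are separated by $\theta/6$, and all entries lie in $[-6,6]$. Rescale them to $[0,1]$ and apply Lemma 13. The separation becomes $\theta/(6\cdot12\cdot21)=1/(3024\sqrt L)$. ∎

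### A.3 Proofs from Section 5

**Proof of Theorem 15, part 1.** The reduction from graph isomorphism is due to MVW (Section 3.5). For the other direction, *reduce* each table by deleting repeated rows and merging equal columns, adding their weights. This does not change the distance.

Suppose that two reduced tables are at distance zero. For an optimal $R$ and $\gamma$, we have $A(h,z)=A'(h',z')$ whenever $(h,h')\in R$ and $(z,z')\in\operatorname{supp}\gamma$. Two columns with a common partner agree in every row, so they coincide. The same holds for rows. Hence $R$ and $\gamma$ are given by bijections that preserve entries and weights. Conversely, such bijections give distance zero.

The existence of these bijections is an instance of vertex-colored graph isomorphism, which reduces to graph isomorphism. Use a vertex for each row, a vertex for each column colored by its weight, and a vertex for each entry colored by its value, with disjoint colors for the three types. Join each entry to its row and its column. ∎

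**Proof of Theorem 15, part 2.** Describe the subspace by linear equations. By introducing variables for partial sums, we obtain a solvable system in $v=N^{O(1)}$ variables with at most three variables per equation. Its solutions project onto the given subspace in the first $N$ coordinates.

Both tables have the columns $(i,b)\in[v]\times\{0,1\}$. Each equation $e$ is a label, with rows of the form
$$(i,b)\mapsto2i+\mathbf 1[i\in e\text{ and }b=a_i].$$
In the first table, $a$ ranges over the solutions of the homogeneous version of $e$. In the second, it ranges over the solutions of $e$. One further label has, in both tables, the single row
$$(i,b)\mapsto2i+\frac{b}{4v}\,\mathbf 1[i\le N].$$

Let $x$ be a solution whose first $N$ coordinates have weight $w^*$. Couple $(i,b)$ with $(i,b+x_i)$, and match $a$ with $a+x|_e$, where sums are taken modulo 2. The equation rows then have cost zero. Hence
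$$d_{\mathrm{lab}}\le\frac{w^*}{4v^2}\le\frac1{4v}.$$

Conversely, take an optimal coupling and correspondence. For $c\in\mathbb F_2$, let $s_i(c)$ be the probability that the second column is $(i,b+c)$, given that the first column has the form $(i,b)$. Thus $s_i(0)+s_i(1)\le1$.

Suppose that rows $a,a'$ with label $e$ are matched, and let $i\in e$. When the first column is $(i,b)$, the entries differ by at least one unless the second column is $(i,b+a_i+a_i')$. Therefore $(1-s_i(a_i+a_i'))/v\le1/(4v)$, which gives $s_i(a_i+a_i')\ge3/4$.

Set $x_i:=1$ if $s_i(1)\ge3/4$, and $x_i:=0$ otherwise. Then $x|_e=a+a'$ for every equation $e$, so $x$ solves the system. The last label has cost at least
$$\frac1{4v^2}\sum_{i\le N}s_i(1)\ge\frac34\cdot\frac{w^*}{4v^2}.$$
Dividing all entries by $2v+1$ and applying Lemma 13 completes the proof. ∎
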